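# Nested chordal extensions: the price of monotonicity in the CS-TSSOS hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of the CS-TSSOS hierarchy are proved to be monotone under the convention that nested graphs receive nested chordal extensions. Its efficiency, however, depends on extensions with small cliques. We determine how far these two requirements are compatible. Let $\tau(G)$ be the clique number of a smallest chordal extension of $G$, and let $\varphi$ be a non-decreasing function. We prove that all chains $G_1\subseteq\dots\subseteq G_q$ have nested chordal extensions with clique numbers $O(\varphi(\tau(G_i)))$ if and only if $\sum_t1/\varphi(t)<\infty$. When the series converges, a single elimination order serves the whole chain. It follows that the worst-case loss factor is $\Theta(q)$ for chains of $q$ graphs and $\Theta(\log w)$ for chains of treewidth at most $w$. The same criterion holds, in both directions, for the graphs generated by CS-TSSOS.

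## 1. Introduction

Consider the polynomial optimization problem (POP)
$$\rho^*=\inf\{f(\mathbf x): g_1(\mathbf x)\ge0,\dots,g_m(\mathbf x)\ge0\}.$$
The CS-TSSOS hierarchy of Wang, Magron, Lasserre and Mai [WMLM] gives lower bounds $\rho_d^{(k)}$ on $\rho^*$, indexed by a relaxation order $d$ and a sparse order $k$. It attaches a graph $G$ to each moment or localizing matrix, chooses a chordal extension $G'$, and keeps one semidefinite block for each maximal clique of $G'$. The largest of these blocks has size $\omega(G')$, the clique number. The least possible value of $\omega(G')$ is
$$\tau(G):=\operatorname{treewidth}(G)+1 .$$

To prove that the bounds do not decrease with $d$, the authors adopt the convention
$$G\subseteq H\quad\Longrightarrow\quad G'\subseteq H' \tag{1.1}$$
(see [WMLM, Section 2.3 and Proposition 3.3]). To keep the blocks small, they use approximately smallest extensions. We ask whether one can have both.

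**Example 1.1.** Let $G$ be the cycle $v_1v_2v_3v_4$, and obtain $H$ by adding a node adjacent to $v_1$ and $v_3$. Then $\tau(G)=\tau(H)=3$, and either diagonal gives a smallest extension of $G$. The diagonal $v_1v_3$ also gives a smallest extension of $H$. The diagonal $v_2v_4$ creates a $K_4$ minor in $H$, so (1.1) then forces $\omega(H')\ge4$.

Here the conflict can be avoided by looking ahead. We measure the loss that remains when the whole chain of graphs is known.

**Definition 1.2.** A *budget* is a non-decreasing function $\varphi:\{1,2,\dots\}\to[1,\infty]$. It is *attainable* if every finite chain $G_1\subseteq\dots\subseteq G_q$ of graphs on a common node set has chordal extensions $G_1'\subseteq\dots\subseteq G_q'$ with
$$\omega(G_i')\le\varphi(\tau(G_i)),\qquad i=1,\dots,q.$$

**Related work on term sparsity.** The TSSOS hierarchy [WML1] completes every connected component. This rule satisfies (1.1), but it turns a path into a complete graph. The convention (1.1) also appears in Chordal-TSSOS [WML2], where it is justified by observing that an extension of $H$ is an extension of $G$ as well. Along a chain, this observation only bounds every clique number by $\tau(G_q)$. We refer to [MW] for a general account. Brosch and Schmucker [BS] study a different side condition on chordal extensions, namely invariance under a group. We know of no earlier quantitative study of (1.1), nor of a proof that any finite budget is attainable.

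**Related work on tree decompositions.** Alecu et al. [ALQRRZ] study the treewidth of a union of two graphs, without asking for nested extensions. Our proofs use three classical ideas. The first is the Robertson–Seymour recursion, which halves a boundary with a balanced separator [RS]. The second is the marking of tree nodes used in protrusion decompositions [FLMS]. The third is that two nodes with many common neighbors are adjacent in every chordal extension with small cliques [Bod1].

**Related work on nested solutions.** The cost of making solutions nested has been studied for facility location and clustering [MP, LNRW, AR], where a constant loss often suffices. We borrow from this literature the grouping of instances by powers of two. For chordal extensions, no constant suffices.

**Contribution.**

- If $\sum_t1/\varphi(t)\le1$, then $4320\,\varphi$ is attainable, using one elimination order for the whole chain (Theorem 3.5). Conversely, every attainable budget satisfies $\sum_t1/\varphi(t)\le340$ (Theorem 4.1). Thus the growth rate $t\log t\,(\log\log t)^2$ is attainable, whereas $t\log t\,\log\log t$ is not.
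- The best uniform loss factor is $\Theta(q)$ for chains of length $q$, and $\Theta(\log w)$ for chains with $\tau\le w$ (Corollary 4.7). In contrast, imposing (1.1) on all graphs at once forces cliques of linear size on a graph of treewidth two (Proposition 3.1).
- For every POP, the whole CS-TSSOS array can be made monotone with blocks of size $O(\varphi(\tau))$, for any budget whose series converges (Theorem 5.1). With nested extensions, no budget whose series diverges has this property (Theorem 5.2).

Section 2 fixes notation. Section 3 constructs nested extensions, and Section 4 shows that the construction is optimal. Section 5 applies both results to CS-TSSOS, and Section 6 lists remaining questions. We have not tried to optimize the constants.

## 2. Notation and Preliminaries

### 2.1. Chordal graphs and tree decompositions

All graphs are finite and simple. For a node set $C$, we write $N_G(C)$ for the set of nodes outside $C$ with a neighbor in $C$. Two disjoint node sets *touch* if an edge joins them. We put $a_+:=\max\{a,0\}$.

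A *tree decomposition* of $G$ assigns a subset of $V(G)$, called a *bag*, to each node of a tree. Every edge of $G$ must lie in a bag, and the bags containing a given node of $G$ must form a nonempty subtree. The *adhesion set* of a tree edge is the intersection of the bags at its ends. We use the following standard facts; see [Bod2, Die].

**(F1)** $\tau(G)$ is the least possible size of the largest bag. It does not increase under taking minors, and $\tau(G)\le|Z|+\tau(G-Z)$ for every node set $Z$. Every clique lies in a bag, and $\tau(K_{r,r})=r+1$.

**(F2)** Chordal graphs satisfy $\omega=\tau$. They remain chordal under deletion of nodes and contraction of edges.

**(F3)** A tree with nonnegative node weights has a *centroid*, that is, a node whose removal leaves components of at most half the total weight. Consequently, for every $B\subseteq V(G)$, every tree decomposition has a bag $X$ such that each component of $G-X$ contains at most $|B|/2$ nodes of $B$.

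### 2.2. Elimination orders and torsos

Let $<$ be a linear order on $V(G)$. The *fill graph* $G^<$ joins $u<v$ whenever $G$ has a path from $u$ to $v$ whose interior nodes are all larger than $v$. It is the chordal extension obtained by eliminating the nodes from largest to smallest [RTL]. Let $C_v$ be the component containing $v$ in the subgraph induced by $\{v':v'\ge v\}$, and put
$$c_G(v):=1+|N_G(C_v)|.$$
The smaller neighbors of $v$ in $G^<$ form the clique $N_G(C_v)$, so $\omega(G^<)=\max_vc_G(v)$. For a fixed order, $G\subseteq H$ implies $G^<\subseteq H^<$. No fill edge joins different components of $G$.

For $Y\subseteq V(G)$, the *torso* $G\langle Y\rangle$ is the graph on $Y$ in which two nodes are adjacent if $G$ joins them by a path with no interior node in $Y$. The following properties are immediate from the definition.

**(T1)** If $G\subseteq H$, then $G\langle Y\rangle\subseteq H\langle Y\rangle$.

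**(T2)** Let $B\subseteq Y$. The components of $G\langle Y\rangle-B$ are the nonempty sets $C\cap Y$, where $C$ is a component of $G-B$. For these sets, $N_{G\langle Y\rangle}(C\cap Y)=N_G(C)$.

**(T3)** If $C$ is a component of $G-Y$, then $N_G(C)$ is a clique of $G\langle Y\rangle$.

### 2.3. The graphs of CS-TSSOS

We recall the construction of [WMLM, Section 3.1]. The variables are covered by cliques $I_l$, and the constraints indexed by $J_l$ are assigned to $I_l$. Put $g_0=1$, $d_j=\lceil\deg(g_j)/2\rceil$ and $d_{\min}=\max\{\lceil\deg(f)/2\rceil,d_1,\dots,d_m\}$. Let $\mathscr A$ be the union of the supports of $f,g_1,\dots,g_m$.

For $d\ge d_{\min}$ and $j\in\{0\}\cup J_l$, the nodes of the graphs with subscript $(d,l,j)$ are the exponents of degree at most $d-d_j$ supported on $I_l$. The graph $G^{(0)}_{d,l,0}$ joins $\beta\ne\gamma$ when $\beta+\gamma\in\mathscr A\cup(2\mathbb N)^n$. For $j\neq0$, the graph $G^{(0)}_{d,l,j}$ has no edges. For $k\ge1$, set
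$$\mathscr C_d^{(k-1)}:=\bigcup_{l,j}\big\{\alpha+\beta+\gamma:\ \alpha\in\operatorname{supp}(g_j),\ \{\beta,\gamma\}\in E(G^{(k-1)}_{d,l,j})\big\}.$$
The graph $F^{(k)}_{d,l,j}$ joins $\beta\ne\gamma$ when $\beta+\gamma+\operatorname{supp}(g_j)$ meets $\mathscr C_d^{(k-1)}$. Then $G^{(k)}_{d,l,j}$ is a chosen chordal extension of $F^{(k)}_{d,l,j}$.

The bound $\rho^{(k)}_d$ is the infimum of $\sum_\alpha f_\alpha y_\alpha$ subject to $y_{\mathbf 0}=1$ and the following constraints. For all $l,j$, every clique of $G^{(k)}_{d,l,j}$ must index a positive semidefinite submatrix of the localizing matrix of $g_j$.

## 3. Nested Chordal Extensions

### 3.1. One rule for all graphs

Read literally, (1.1) is incompatible with small cliques.

**Proposition 3.1.** *Let $n\ge4$. Suppose that a chordal extension $G'$ is assigned to every graph $G$ on $\{1,\dots,n\}$ so that (1.1) holds. Then some graph $H$ has $\tau(H)=3$ and $\omega(H')\ge(n+1)/4$.*

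*Proof.* For disjoint pairs of nodes $e,e'$, let $C_{e,e'}$ be the four-cycle with diagonals $e$ and $e'$, the other nodes being isolated. Its extension contains $e$ or $e'$. By averaging, there is a pair $e$ such that $e'$ is an edge of $C_{e,e'}'$ for at least half of the $\binom{n-2}2$ pairs $e'$ disjoint from $e$.

Let $H\cong K_{2,n-2}$ join the two nodes of $e$ to all other nodes. It contains every $C_{e,e'}$, so $H'$ has at least $\frac12\binom{n-2}2$ edges among these other nodes. A chordal graph on $n-2$ nodes with clique number $\omega$ has at most $(\omega-1)(n-2)$ edges. Hence $\omega(H')-1\ge(n-3)/4$. ∎

As Section 5 shows, the hierarchy only needs (1.1) along chains.

### 3.2. A closure lemma

Our construction passes to torsos repeatedly, and each passage may increase the treewidth. We therefore use an invariant that can be preserved exactly.

**Definition 3.2.** For $b\ge t\ge1$, a *$(b,t)$-decomposition* is a tree decomposition whose tree has maximum degree at most $3$, whose bags have size at most $b$, and whose adhesion sets have size at most $t$.

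A graph with $\tau(G)\le t\le b$ has a $(b,t)$-decomposition, since degrees can be reduced by duplicating bags. The property passes to induced subgraphs. We consider parameters with
$$\sum_{i=1}^q\frac{t_i}{b_i}\le\frac1{120}. \tag{3.1}$$

**Lemma 3.3.** *Assume (3.1). Let $G_1,\dots,G_q$ be graphs on $V$ such that $G_i$ has a $(b_i,t_i)$-decomposition. Then every $Z\subseteq V$ is contained in a set $Y$ with $|Y|\le\frac54|Z|$ such that $G_i\langle Y\rangle$ has a $(b_i,t_i)$-decomposition for every $i$.*

*Proof.* Let $T_i$ be the tree of the $i$th decomposition. For each $v\in V$, choose a node of $T_i$ whose bag contains $v$, and call it the *home* of $v$ in $T_i$.

We start from $Y=Z$, and we enlarge $Y$ while marking tree nodes. The components formed by the unmarked nodes of $T_i$ are its *regions*. The *load* of a region is the number of elements of $Y$ whose home lies in it. We maintain two properties, both true at the start:

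(a) at most three tree edges leave each region;

(b) $Y$ contains the adhesion set of every tree edge incident with a marked node.

While some region of some $T_i$ has load $L>b_i/2$, we *split* it as follows. Mark a centroid of the region with respect to the load. Mark also a centroid with respect to the weight that counts, at each node, the edges leaving the region. Then restore (b), which adds at most $6t_i$ elements to $Y$.

Each new region retains at most one of the old leaving edges, and it has at most one edge to each of the two centroids. Thus (a) is preserved. The process stops, because every split marks a new node.

To count the splits in $T_i$, let $P_i$ be the sum of $(\text{load}-b_i/4)_+$ over its regions. Initially $P_i\le|Z|$, and each element added to $Y$ raises $P_i$ by at most one. The marking step of a split replaces a load $L>b_i/2$ by loads $L_1,L_2,\dots$, each at most $L/2$ and with sum at most $L$. We have
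$$\sum_\nu(L_\nu-b_i/4)_+\le L-b_i/2 .$$
Indeed, this is clear if at least two terms are positive. Otherwise the left side is at most $L/2-b_i/4$, which is at most $L-b_i/2$.

So each marking step lowers $P_i$ by at least $b_i/4$. For the final set $Y$, there are therefore at most $4|Y|/b_i$ splits in $T_i$, and
$$|Y|\le|Z|+\sum_i6t_i\cdot\frac{4|Y|}{b_i}\le|Z|+\frac{|Y|}5 .$$
This proves the size bound.

Now contract each final region of $T_i$ to one node, whose bag is the union of the bags in the region. The result is a tree decomposition of $G_i$ of maximum degree at most $3$. Its adhesion sets have size at most $t_i$ and lie in $Y$. A node outside $Y$ therefore occurs in just one bag. It follows that each component of $G_i-Y$ lies in one bag together with its neighborhood. Intersecting all bags with $Y$ thus gives a tree decomposition of $G_i\langle Y\rangle$.

The bags at marked nodes still have size at most $b_i$. An element of $Y$ in the bag of a region either has its home in that region or lies in the adhesion set of a leaving edge. Such a bag has size at most $b_i/2+3t_i\le b_i$. ∎

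### 3.3. One order for a whole chain

**Proposition 3.4.** *Assume (3.1). Let $G_1\subseteq\dots\subseteq G_q$ be graphs on $V$ such that $G_i$ has a $(b_i,t_i)$-decomposition. Let $B\subseteq V$ satisfy*
$$|N_{G_i}(C)|\le6b_i\quad\text{for every $i$ and every component $C$ of }G_i-B. \tag{3.2}$$
*Then $V$ has a linear order, with $B$ as an initial segment, such that $c_{G_i}(v)\le9b_i$ for all $i$ and all $v\notin B$.*

*Proof.* We use induction on $q+|V\setminus B|$. There is nothing to prove if $q=0$ or $B=V$.

Let $C$ be a component of $G_q-B$. Since $G_i\subseteq G_q$, the values $c_{G_i}(v)$ for $v\in C$ depend only on the order within $C$ and on the graphs induced on $C\cup N_{G_q}(C)$. If there are several components, we treat each by induction and concatenate the resulting orders. Otherwise we may delete the nodes of $B$ outside $N_{G_q}(C)$. Hence we may assume $|B|\le6b_q$.

By (F3), the decomposition of $G_q$ has a bag $X_0$ such that each component of $G_q-X_0$ contains at most $3b_q$ nodes of $B$. Let $X$ consist of $X_0$ and one node of $V\setminus B$. Apply Lemma 3.3 to $G_1,\dots,G_{q-1}$ and $Z:=B\cup X$. Since $b_q\ge120$, the resulting set $Y$ satisfies
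$$|Y\setminus Z|\le\tfrac14(7b_q+1),\qquad |Y|\le\tfrac54(7b_q+1)\le9b_q .$$
We place $B$ first, then $Y\setminus B$, and then $V\setminus Y$.

*The order on $Y\setminus B$.* The torsos $G_i\langle Y\rangle$ with $i<q$ form a chain by (T1). They have $(b_i,t_i)$-decompositions by the choice of $Y$, and they satisfy (3.2) by (T2). We order $Y\setminus B$ by applying the induction hypothesis to them.

Let $v\in Y\setminus B$. Applying (T2) to the set of predecessors of $v$ gives $c_{G_i}(v)=c_{G_i\langle Y\rangle}(v)\le9b_i$ for $i<q$. Moreover, $c_{G_q}(v)\le|Y|\le9b_q$.

*The order on $V\setminus Y$.* Since $Y\supsetneq B$, the induction hypothesis applies once we check (3.2) with $Y$ in place of $B$. For $i<q$, each component of $G_i-Y$ has at most $b_i$ neighbors, by (T3) and (F1). A component of $G_q-Y$ lies in a component $D$ of $G_q-X_0$, so its neighbors lie in $X\cup(B\cap D)\cup(Y\setminus Z)$. Their number is at most
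$$(b_q+1)+3b_q+\tfrac14(7b_q+1)\le6b_q .$$
This completes the induction. ∎

**Theorem 3.5.** *Let $\varphi$ be a budget with $\sum_{t\ge1}1/\varphi(t)\le1$. For every chain $G_1\subseteq\dots\subseteq G_q$ on $V$, there is a linear order on $V$ such that*
$$\omega(G_i^<)\le4320\,\varphi(\tau(G_i)),\qquad i=1,\dots,q.$$
*In particular, $4320\,\varphi$ is attainable.*

*Proof.* For $\nu\ge0$, group together the graphs with $2^\nu\le\tau(G_i)<2^{\nu+1}$. Discard the empty groups and those with $\varphi(2^\nu)=\infty$. Let $H_\nu$ be the largest graph in group $\nu$, and put $t_\nu=2^{\nu+1}$ and $b_\nu=480\,\varphi(2^\nu)$. Since $\varphi$ is non-decreasing,
$$\sum_\nu\frac{2^\nu}{\varphi(2^\nu)}\le2\sum_t\frac1{\varphi(t)}\le2,$$
so (3.1) holds. Apply Proposition 3.4 to the chain $(H_\nu)$ with $B=\emptyset$. If $G_i$ belongs to group $\nu$, then $\omega(G_i^<)\le\omega(H_\nu^<)\le9b_\nu\le4320\,\varphi(\tau(G_i))$. ∎

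**Remark 3.6.** Given the decompositions, the order in Proposition 3.4 can be computed in polynomial time. For each value of $q$ met in the recursion, the sets $Y\setminus B$ are nonempty and pairwise disjoint. So Lemma 3.3 is called at most $q|V|$ times, and the trees never grow. The input decompositions may come from any heuristic.

## 4. Optimality analysis

**Theorem 4.1.** *Every attainable budget satisfies $\sum_{t\ge1}1/\varphi(t)\le340$.*

Throughout the proof, $\varphi$ is a fixed attainable budget. After rounding down, we may assume that its finite values are integers. Complete graphs show that $\varphi(t)\ge t$.

The idea is to force fill edges that bypass a separator. These edges persist in the later extensions, where they force further bypasses. We call the gadget that carries this out a cable.

### 4.1. Cables and strands

**Lemma 4.2.** *Let $H$ be chordal with $\omega(H)\le r$. Let $P,Q,W_1,\dots,W_r$ be disjoint connected node sets such that every $W_\nu$ touches both $P$ and $Q$. Then $P$ touches $Q$.*

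*Proof.* Contract each set to one node. By (F1) and (F2), the graph remains chordal with clique number at most $r$. If $P$ and $Q$ were nonadjacent, their common neighbors would be pairwise adjacent. Then $P,W_1,\dots,W_r$ would form a clique of size $r+1$. ∎

A *graded graph* is a graph $\Gamma$ with positive integer labels on its edges such that $\tau(\Gamma_t)\le t$ for all $t\ge1$. Here $\Gamma_t$ is the spanning subgraph formed by the edges of label at most $t$. An *admissible extension* is a sequence of chordal graphs $\Gamma_1'\subseteq\Gamma_2'\subseteq\cdots$ on $V(\Gamma)$ with $\Gamma_t\subseteq\Gamma_t'$ and $\omega(\Gamma_t')\le\varphi(t)$.

Every graded graph has an admissible extension, because $\varphi$ is attainable and non-decreasing. Restricting it to the nodes of a graded subgraph gives an admissible extension of that subgraph.

**Definition 4.3.** Let $A$ and $u$ be positive integers. A *cable of gain $A$ and scale $u$* is a graded graph $\Gamma$ with labels at most $u$ and with the following structure.

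1. Its nodes are partitioned into a left side, a middle of size $s\ge1$, and a right side. No edge joins the two sides.
2. It has $R=As\le u$ disjoint node sets, called *wires*. Each wire contains a designated *left terminal* in the left side and a designated *right terminal* in the right side.
3. In every admissible extension, each wire induces a connected subgraph of $\Gamma_u'$.

A path on three nodes, with both edges labelled $2$, is a cable of gain $1$ and scale $2$.

Fix a cable with parameters $A,u,s,R$. A *strand of label $t>u$* over an interval of integers, called *positions*, is built as follows. Take one copy $D_p$ of the cable for each position $p$, keeping its labels. For consecutive positions and each $r\le R$, join the $r$th right terminal of $D_p$ to the $r$th left terminal of $D_{p+1}$ by an edge of label $t$.

The *$r$th wire of the strand* is the union of the $r$th wires of its copies. It is connected in the $t$th graph of any admissible extension. The *contacts at $p$* are the right terminals of $D_p$. Every wire of the strand has one contact at each position.

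**Lemma 4.4.** *Let $\Gamma$ consist of disjoint strands, at most $\mu$ over any one position, and of further disjoint graphs $Z_p$ with $\tau(Z_p)\le u$, one for each position $p$. Suppose that every other edge joins a node of some $Z_p$ to a contact at $p$, and that at most $2u$ nodes of each $Z_p$ are incident with such edges. Then $\tau(\Gamma)\le2\mu s+4u$.*

*Proof.* Let $S_p$ be the union of the middles of the strand copies at position $p$, so that $|S_p|\le\mu s$. Let $U_p$ consist of $Z_p$, the right sides of the strand copies at $p$, and the left sides of the strand copies at $p+1$. These sets partition $V(\Gamma)$, and every edge lies in some $U_p\cup S_p\cup S_{p+1}$.

Delete from $\Gamma[U_p]$ the at most $2u$ attached nodes of $Z_p$. Each remaining component lies in $Z_p$, or in at most two copies of the cable joined by $R$ edges. Hence $\tau(\Gamma[U_p])\le2u+u+R\le4u$. Add $S_p\cup S_{p+1}$ to every bag of an optimal decomposition of $\Gamma[U_p]$, and link the trees for consecutive $p$ by an edge. This gives the required decomposition of $\Gamma$. ∎

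### 4.2. Increasing the gain

A cable of large gain forces the budget to be large.

**Lemma 4.5.** *If there is a cable of gain $A$ and scale $u$, then $\varphi(t)\ge At/8$ for all $t\ge8u$.*

*Proof.* Put $\mu=\lfloor t/(4s)\rfloor\ge t/(8s)$. Take $\mu$ strands of label $t$ over the positions $1,\dots,\mu R$. For each position, add one node and join it to all contacts at that position by edges of label $t$.

By Lemma 4.4, the resulting graph $\Gamma$ has $\tau(\Gamma)\le t/2+4u\le t$. Below label $t$, it is a disjoint union of cables and isolated nodes. So $\Gamma$ is graded. In an admissible extension, contracting the wires of the strands exhibits a $K_{\mu R,\mu R}$ minor of $\Gamma'_t$. Therefore $\varphi(t)\ge\mu R\ge At/8$. ∎

The next lemma doubles the gain. It uses the old cable twice, once to build the sets $P,Q$ of Lemma 4.2 and once to build the sets $W_\nu$. As a result, the threshold in (4.1) decreases as the gain grows.

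**Lemma 4.6.** *Suppose that there is a cable of gain $A$ and scale $u$. Put $t_i=2^{i+5}u$ for $i\ge0$. If $\varphi(t_h)<\infty$ and*
$$\sum_{i=0}^h\frac{t_i}{\varphi(t_i)}\ge\frac{128}A, \tag{4.1}$$
*then there is a cable of gain $2A$ and scale $4\varphi(t_h)$.*

*Proof.* For $0\le i\le h$, put
$$\mu_i=2^i\lceil u/s\rceil,\qquad \ell_i=\lceil\varphi(t_i)/R\rceil,\qquad N=\ell_h .$$
Since $s\le R\le u\le\varphi(t_i)$, we have
$$2^iu\le\mu_is\le2^{i+1}u,\qquad \varphi(t_i)\le\ell_iR\le2\varphi(t_i),\qquad \ell_i\le N. \tag{4.2}$$

*Construction.* Take copies $Z_1,\dots,Z_N$ of the old cable. For each $i\le h$, choose $\lfloor N/\ell_i\rfloor$ disjoint intervals of $\ell_i$ positions in $\{1,\dots,N\}$. Over each interval, place $2\mu_i$ strands of label $t_i$. Call half of them *left strands* and the others *right strands*.

Join every contact at $p$ of a left strand to every left terminal of $Z_p$. Likewise, join every contact at $p$ of a right strand to every right terminal of $Z_p$. Each such edge receives the label of its strand. Call the resulting graph $\Gamma$.

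*The graph is graded.* For $t<t_0$, the graph $\Gamma_t$ is a disjoint union of copies of the corresponding subgraph of the old cable. In $\Gamma_{t_i}$, the strands of larger label fall apart into separate copies of the old cable. At most $2(\mu_0+\dots+\mu_i)\le4\mu_i$ of the other strands lie over any one position. Lemma 4.4 gives
$$\tau(\Gamma_{t_i})\le8\mu_is+4u\le2^{i+4}u+4u\le t_i .$$

*The sides.* The new middle is the union of the middles of $Z_1,\dots,Z_N$, and it has size $Ns$. The new left side consists of the left sides of the $Z_p$ and all nodes of the left strands. The right side is defined in the same way. No edge joins the two sides.

*The wires.* We keep the $NR$ wires of $Z_1,\dots,Z_N$. Next, fix $i$ and one of its intervals. Match the $\mu_iR$ wires of its left strands arbitrarily with the $\mu_iR$ wires of its right strands.

Let $P,Q$ be a matched pair, and take any admissible extension. The copies $Z_p$ over the interval have $\ell_iR\ge\varphi(t_i)$ wires in total. These wires are connected in $\Gamma_u'\subseteq\Gamma'_{t_i}$, and each touches both $P$ and $Q$. The sets $P$ and $Q$ are also connected in $\Gamma'_{t_i}$. By Lemma 4.2, so is $P\cup Q$. We take $P\cup Q$ as a new wire, with one terminal in $P$ and one in $Q$.

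By (4.1), (4.2) and $R=As$, the number of new wires is
$$\sum_{i=0}^h\Big\lfloor\frac N{\ell_i}\Big\rfloor\mu_iR\ \ge\ \sum_{i=0}^h\frac{NR}{4\varphi(t_i)}\,2^iuA\ =\ NR\cdot\frac A{128}\sum_{i=0}^h\frac{t_i}{\varphi(t_i)}\ \ge\ NR .$$
Keep exactly $NR$ of them. We now have $2NR=2A\cdot Ns$ disjoint wires. Their number is at most $4\varphi(t_h)$ by (4.2), and all labels are at most $t_h\le\varphi(t_h)$. ∎

### 4.3. Proof of Theorem 4.1

Suppose that we have a cable of gain $A$ and scale $u$, and define $t_i$ as in Lemma 4.6. Since $\varphi$ is non-decreasing,
$$\sum_{t_i\le t<t_{i+1}}\frac1{\varphi(t)}\le\frac{t_i}{\varphi(t_i)} .$$
If (4.1) fails for every $h$, then $\sum_{t\ge32u}1/\varphi(t)\le128/A$, and we stop.

Otherwise, let $h$ be the least index satisfying (4.1). Then $\Phi:=\varphi(t_h)$ is finite, and Lemma 4.6 gives a cable of gain $2A$ and scale $u'=4\Phi>u$. By the minimality of $h$,
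$$\sum_{32u\le t<t_h}\frac1{\varphi(t)}\le\frac{128}A .$$
For $t\ge t_h$, monotonicity and Lemma 4.5 give $\varphi(t)\ge\max\{\Phi,At/8\}$. Hence
$$\sum_{t_h\le t<32u'}\frac1{\varphi(t)}\le\int_0^{128\Phi}\frac{dt}{\max\{\Phi,At/8\}}=\frac8A\big(1+\ln(16A)\big).$$
So the range $32u\le t<32u'$ contributes at most $(136+8\ln(16A))/A$ to the series.

Start with $A=1$ and $u=2$, and repeat this step. Whether or not the process stops, the ranges cover all $t\ge64$. Using $\varphi(t)\ge t$ for $t<64$, we obtain
$$\sum_{t\ge1}\frac1{\varphi(t)}\le\sum_{t<64}\frac1t+\sum_{\nu\ge0}\frac{136+8(\nu+4)\ln2}{2^\nu}\le5+272+80\ln2<340 .\qquad∎$$

### 4.4. Uniform loss factors

Call $K$ a *loss factor* for a class of chains if every chain in the class has nested chordal extensions with $\omega(G_i')\le K\tau(G_i)$ for all $i$. Put $\mathcal H_w=1+\frac12+\dots+\frac1w$.

**Corollary 4.7.**

1. *For chains with $\tau(G_q)\le w$, the least loss factor lies between $\mathcal H_w/340$ and $4320\,\mathcal H_w$.*
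2. *For chains of at most $q$ graphs, the least loss factor lies between $q/1000$ and $1080\,q$.*

*Proof.* (1) Let $\varphi_K(t)=Kt$ for $t\le w$, and $\varphi_K(t)=\infty$ for $t>w$. The upper bound is Theorem 3.5 for $\varphi_K$ with $K=\mathcal H_w$. Conversely, if $K$ is a loss factor, then $\varphi_K$ is attainable, since graphs with $\tau>w$ may be extended to complete graphs. Theorem 4.1 gives $\mathcal H_w/K\le340$.

(2) For the upper bound, apply Proposition 3.4 with $B=\emptyset$, $t_i=\tau(G_i)$ and $b_i=120\,q\,t_i$. For the lower bound, let $K$ be a loss factor for chains of at most $q$ graphs. Any chain with $\tau\le2^q-1$ splits into at most $q$ groups, as in the proof of Theorem 3.5. Choose nested extensions of the largest graphs in these groups, and use each extension for its whole group. This gives the loss factor $2K$. By (1), $2K\ge\mathcal H_{2^q-1}/340\ge q\ln2/340$. ∎

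## 5. Applications to the CS-TSSOS hierarchy

### 5.1. A monotone hierarchy with small blocks

**Theorem 5.1.** *Let $\varphi$ be a budget with $\sum_t1/\varphi(t)\le1$. For every POP, the chordal extensions in CS-TSSOS can be chosen so that, for all $d\ge d_{\min}$, $k\ge1$, $l$ and $j$,*
$$G^{(k)}_{d,l,j}\subseteq G^{(k)}_{d+1,l,j},\qquad G^{(k)}_{d,l,j}\subseteq G^{(k+1)}_{d,l,j},\qquad \omega\big(G^{(k)}_{d,l,j}\big)\le4320\,\varphi\big(\tau(F^{(k)}_{d,l,j})\big).$$
*The resulting bounds $\rho_d^{(k)}$ are non-decreasing in both $d$ and $k$.*

*Proof.* We proceed by induction on $k$. The graphs $G^{(0)}_{d,l,j}$ increase with $d$. If all graphs $G^{(k-1)}_{d,l,j}$ increase with $d$, then so do $\mathscr C^{(k-1)}_d$ and all graphs $F^{(k)}_{d,l,j}$.

Fix $l$, $j$ and an order $D$. Pad the graphs $F^{(k)}_{d,l,j}$, $d\le D$, with isolated nodes to give them a common node set, and apply Theorem 3.5. The added nodes stay isolated in the fill graphs and can be removed again. Thus, for every $D$, there is a nonempty finite set of nested choices for $d\le D$ that satisfy the clique bound. A valid choice for $D+1$ restricts to a valid choice for $D$. König's infinity lemma gives a choice for all $d$ at once.

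The definition of $\mathscr C_d^{(k)}$ gives $G^{(k)}_{d,l,j}\subseteq F^{(k+1)}_{d,l,j}$, which implies the inclusion in $k$. Finally, a clique of a graph is a clique of every larger graph. Hence every constraint at $(d,k)$ is also imposed at $(d+1,k)$ and at $(d,k+1)$. ∎

### 5.2. Sharpness within the hierarchy

The graphs of CS-TSSOS have an additive structure, so one might hope that they behave better than arbitrary chains. They do not, even at sparse order one.

**Theorem 5.2.** *Let $\varphi$ be a budget. Suppose that for every POP the graphs $G^{(1)}_{d,l,j}$ can be chosen to increase with $d$ and to satisfy $\omega(G^{(1)}_{d,l,j})\le\varphi(\tau(F^{(1)}_{d,l,j}))$. Then $\varphi$ is attainable, and hence $\sum_t1/\varphi(t)\le340$.*

*Proof.* Let $G_1\subseteq\dots\subseteq G_q$ be a chain on $V$. Edgeless graphs can serve as their own extensions, so assume that $G_1$ has an edge. For $e\in E(G_q)$, let $i(e)$ be the least $i$ with $e\in E(G_i)$.

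Put $M=3q+1$. Introduce variables $x_v$ for $v\in V$, variables $y_e$ for $e\in E(G_q)$, and variables $z_1,\dots,z_{2M}$. Define
$$g_1=z_1z_2\cdots z_{2M},\qquad f=g_1\sum_{e\in E(G_q)}\ \sum_{v\in e}x_v^{\,q}\,y_e^{\,2q+i(e)} .$$
Let $g_2$ be the unit ball constraint in all variables, so that there is only one variable clique. We have $d_{\min}\le M+2q$. For $1\le i\le q$, let $F_i$ be the graph $F^{(1)}_{d,1,1}$ at order $d=M+2q+i$. Its nodes are the monomials of degree at most $2q+i$.

The set $\mathscr C^{(0)}_d$ contains $\operatorname{supp}(f)$ and lies in $\mathscr A\cup(2\mathbb N)^n$. A product of two nodes of $F_i$ has degree at most $6q<2M$, so multiplying it by $g_1$ cannot give a square. Hence two distinct nodes of $F_i$ are adjacent exactly when their product is one of the monomials $x_v^qy_e^{2q+i(e)}$ with $v\in e$.

These monomials have degree greater than $3q$, so neither factor is $1$. The edge between $x_v^q$ and $y_e^{2q+i(e)}$ is present exactly when $i(e)\le i$. These edges form the graph obtained from $G_i$ by subdividing every edge once. In any other factorization, some factor involves both $x_v$ and $y_e$. This factor determines the product, so it has degree one in $F_i$.

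Thus $F_i$ arises from the subdivision of $G_i$ by adding isolated nodes and pendant edges. Since $\tau(G_i)\ge2$, it follows that $\tau(F_i)=\tau(G_i)$.

Take the nested extensions $F_i'$ provided by the hypothesis. Restrict $F_i'$ to the subdivision of $G_i$. Then contract the node subdividing each edge $e$ into an endpoint of $e$, using the same endpoint for all $i$. By (F1) and (F2), this gives nested chordal extensions $G_i'$ of $G_i$ with $\omega(G_i')\le\omega(F_i')\le\varphi(\tau(G_i))$. ∎

**Remark 5.3.** Theorem 5.2 concerns the blocks of each matrix separately, as does Theorem 5.1. The hard chain occurs in a localizing matrix, and we claim no lower bound on the loss for the largest block of the entire relaxation. Also, nesting is a sufficient condition for monotone values. A particular POP may have monotone values without it.

## 6. Discussion and conclusions

The cost of the convention (1.1) depends on where it is imposed. On all graphs at once, it forces cliques of linear size. Along the chains that CS-TSSOS needs, its cost is independent of the number of nodes and is determined, up to an absolute constant, by the series $\sum_t1/\varphi(t)$. These are worst-case results with large constants, and we have not tested the construction numerically. Three questions remain.

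1) Our construction sees the whole chain before choosing any extension. Which budgets are attainable if $G_i'$ must be fixed before $G_{i+1}$ is known?

2) Do the moment graphs $F^{(1)}_{d,l,0}$ admit a constant loss factor? They contain large cliques of monomials of equal parity, which the construction in Theorem 5.2 avoids.

3) What is the least loss factor for a single pair $G\subseteq H$? Corollary 4.7 shows that it is finite.
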